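# Margin-free sparsity regret bounds for online bi-clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The entries of a matrix or tensor are revealed one at a time. A forecaster competes with every predictor that cuts mode $j$ into $k_j$ Voronoi cells of $\mathbb R^{m_j}$ and predicts by block averages. Loustau obtained a regret of order $\sum_j m_jk_j\log T$ for large $T$, by an argument that keeps the inputs away from the cell boundaries. We construct a parameter-free forecaster with regret $O(\sum_j m_jk_j\log T\log\log T)$ when the entries arrive in random order. The bound is non-asymptotic, uniform over codebooks and outputs, and needs no margin, density or boundedness condition on the inputs. It is optimal up to the factor $\log\log T$, whereas recent general results on sequential covers lose a factor $\log k_j$. For an arbitrary order, we show that regret can be linear without a margin, and that the same forecaster has a horizon-free bound of optimal order for small margins.

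## 1 Introduction

Bi-clustering predicts the entries of a matrix by grouping its rows and its columns. A PAC-Bayesian analysis for i.i.d. entries is given in [16], and mistake bounds for block matrices with kernel side information in [12]. This paper concerns the sequential model of Loustau [15], in which the groups are Voronoi cells and their number is unknown.

At round $t$, the forecaster reads an input $x_t=(x_{t,1},\dots,x_{t,d})$ with $x_{t,j}\in\mathbb R^{m_j}$, predicts $\hat y_t$, and then sees $y_t\in[0,M]$. Matrices correspond to $d=2$. A codebook $\mathbf c_j$ is a list of $k_j$ distinct centers in $\mathbb R^{m_j}$. We write $f_{\mathbf c_j}(z)$ for the index of the center nearest to $z$, with ties going to the smallest index.

Given $\vec{\mathbf c}=(\mathbf c_1,\dots,\mathbf c_d)$, round $t$ belongs to the *block* $(f_{\mathbf c_j}(x_{t,j}))_{j\le d}$. A *block rule* computes a prediction $g_{\vec{\mathbf c}}(t)\in[0,M]$ from the earlier outputs in this block. Unless stated otherwise, the rule is their mean, or $M/2$ if there are none. The regret is
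$$R_T(\vec{\mathbf c})=\sum_{t=1}^T(y_t-\hat y_t)^2-\sum_{t=1}^T(y_t-g_{\vec{\mathbf c}}(t))^2 .$$
Let $|\mathbf c_j|_0\ge k_j-1$ be the number of nonzero centers. The main result of [15] is the following.

**Theorem 1 ([15, Theorem 2]).** *For a deterministic sequence and $T$ large enough, exponential weights with a suitably scaled Student prior satisfy, for the mean or the majority vote,*
$$R_T(\vec{\mathbf c})\le C'\sum_{j=1}^d(3+m_j)|\mathbf c_j|_0\log T,$$
*where $C'$ does not depend on $T$.*

The proof uses condition (6.1) of [15], which puts every input at distance at least $1/\sqrt{\log T}$ from the cell boundaries. The scale of the prior and the meaning of "large enough" depend on the inputs and on the codebook. Some such restriction is unavoidable, since no sublinear bound holds uniformly over sequences (Theorem 4). We ask whether the rate of Theorem 1 holds for an *arbitrary* matrix when only the order of its entries is random.

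For exchangeable inputs, Wu, Heidari, Grama and Szpankowski [17] showed that a binary class of VC dimension $V$ has a sequential cover of log-size $O(V\log^2T)$. Wu and Szpankowski [18] recently improved this to $O(V\log T)$. For $k$ centers in $\mathbb R^m$, applying their result to each bisector gives regret $O(mk^2\log T)$. Applying it along a knockout tournament gives $O(mk\log k\log T)$, which is the best consequence of earlier work that we know. When $k$ is a power of $T$, this is still of order $mk\log^2T$. Other approaches avoid margins by assuming smooth input distributions [2] or by using a distance-based loss [9].

Our main result, Theorem 2, reduces the extra factor from $\log k$ to $\min\{\log k,\log\log T\}$ in every dimension. It rests on two facts.

- If each point of a polyhedron in $\mathbb R^N$ is on the wrong side of at most $D$ new hyperplanes, then cutting by them multiplies the number of faces by at most $O(1+D/N)^{2N}$. The number of hyperplanes does not matter.
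- If every center is compared with the winners of a nested chain of subsets of the centers, then $D/N$ is polylogarithmic in $T$, for $N=k(m+1)$.

Section 2 presents the forecaster and its regret bounds, Section 3 gives lower bounds, and Section 4 concludes. Sections 5 and 6 contain the proofs. Throughout, $C$ is an absolute constant that may change from line to line, and $[k]=\{1,\dots,k\}$.

## 2 General algorithm and sparsity regret bounds

### 2.1 The algorithm

We use exponential weights, as in [15], but put the prior on sequential labeling procedures, in the spirit of [1, 17]. A *labeler* is a randomized procedure that reads $z_1,z_2,\dots\in\mathbb R^m$ and outputs an integer label after each input. It never sees the $y_t$.

Run one labeler independently in each mode. Let $\omega$ denote their joint randomness and $\pi$ its law. Let $g_\omega(t)$ be the prediction of the block rule when blocks are defined by their labels. With $\lambda=1/(2M^2)$, the forecaster predicts
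$$\hat y_t=\mathbb E_{\omega\sim\hat p_t}\,g_\omega(t),\qquad \hat p_t(d\omega)\propto\exp\Big(-\lambda\sum_{u<t}(y_u-g_\omega(u))^2\Big)\pi(d\omega).\tag{2.1}$$

Fix $z_1,\dots,z_T$. A labeler *$(\Lambda,\Delta)$-tracks* a codebook $\mathbf c$ if, with probability at least $e^{-\Lambda}$, its labels agree with $f_{\mathbf c}(z_t)$ on all but at most $\Delta$ rounds, after a renumbering of the centers.

**Proposition 1.** *If the labeler of mode $j$ $(\Lambda_j,\Delta_j)$-tracks $\mathbf c_j$ for each $j$, then for all outputs*
$$R_T(\vec{\mathbf c})\le M^2\sum_{j=1}^d(2\Lambda_j+10\Delta_j).$$
*If every $\Delta_j$ is zero, this holds for any block rule.*

### 2.2 The sparsity prior

Fix a mode of dimension $m$. Its labeler chooses uniformly among three procedures. It draws a number of centers $k$, and any auxiliary integer, independently with probabilities $1/(i(i+1))$, $i\ge1$.

Put $N=k(m+1)$. For $w=(w_1,\dots,w_k)\in\mathbb R^N$, the *score* of class $a$ is $\varphi^w_a(z)=\langle w_a,(z,1)\rangle$. When $w_a=(2c_a,-|c_a|_2^2)$, the nearest center has the highest score. The *comparison* $(z;a,b)$, for $a\ne b$, is the nonzero linear form $w\mapsto\varphi^w_a(z)-\varphi^w_b(z)$.

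**The grid labeler** draws an integer $Q$. To each $w$ with distinct components, associate the table of coordinatewise roundings
$$\tau_{ab}=\big\lfloor Q(w_a-w_b)/|w_a-w_b|_\infty\big\rfloor,\qquad a\ne b.$$
The labeler draws uniformly one of the tables that arise in this way. It labels $z$ by the smallest $a$ such that $\langle\tau_{ab},(z,1)\rangle>0$ for all $b\ne a$, or by $1$ if there is none.

**The knockout labeler** uses a fixed balanced binary tree with leaves $[k]$. At each round, an internal node receives the winners $a,b$ of its two children and guesses which has the higher score. Each node runs an independent copy of the guesser of Lemma 5 for the class $\{(z,a,b)\mapsto\mathbf 1[\varphi_a^w(z)>\varphi_b^w(z)]\}$. The label is the winner at the root.

**The polyhedral labeler** maintains a polyhedron $P$, initially $[0,\infty)^N$. The hyperplanes of its defining inequalities, redundant or not, are its *walls*. Let $W(P)$ be the number of sets of walls that have a common point in $P$. The empty set counts when $P\neq\emptyset$, and $W(\emptyset)=0$.

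A *batch* $U$ is a finite indexed family of comparisons. To guess its signs, the labeler first picks numbers $\varepsilon_u>0$, $u\in U$, with two properties.

- **(G)** Among the walls and the hyperplanes $\{u=\pm\varepsilon_u\}$, any subfamily with a common point has linearly independent normals.
- **(S)** For all $A\subseteq U$ and all signs $s_u$, if some $w\in P$ has $s_uu(w)\le\varepsilon_u$ for all $u\in A$, then some $w\in P$ has $s_uu(w)\le0$ for all $u\in A$.

For $\sigma\in\{\pm1\}^U$, put
$$P_\sigma=\{w\in P:\sigma_uu(w)\ge\varepsilon_u\text{ for all }u\in U\}.$$
The labeler draws $\sigma$ with probability proportional to $W(P_\sigma)$ and replaces $P$ by $P_\sigma$.

This step is well defined. Property (S) holds for all small $\varepsilon$, because the feasible right-hand sides of a linear system form a closed set. The old walls satisfy (G) by induction, so (G) only requires $\varepsilon$ to avoid finitely many hyperplanes. We take the first admissible rational vector in a fixed enumeration. Finally, $P$ is stable under multiplication by numbers greater than $1$ and has nonempty interior, so some $P_\sigma$ is nonempty.

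The labeler draws an integer $J$. Let $r_0$ be the largest power of two not exceeding $\lceil k/J\rceil$, and let $\Gamma=\{1,2,4,\dots,r_0\}$. Time is divided into epochs $I_0=\{1\}$ and $I_i=\{2^{i-1}+1,\dots,2^i\}$. At the end of an epoch, the labeler guesses three batches in turn, with $z$ ranging over the inputs of that epoch.

1. All $(z;a,b)$ with $a<b\le r_0$. These determine the best class $b_r(z)$ in $[r]$, for each $r\in\Gamma$.
2. All $(z;a,b_r(z))$ with $r\in\Gamma$ and $a\in[k]\setminus\{b_r(z)\}$. These determine the list $L_r(z)$ consisting of $b_r(z)$ and the classes that beat it.
3. All $(z;a,b)$ with $a<b$ in $L_{r_0}(z)$. These determine the best class $\ell(z)$ in $[k]$.

During the next epoch, it labels each input by its highest-scoring class under
$$\hat w(S)=\operatorname{lexmin}\{w\ge0:\ \varphi^w_{\ell(z)}(z)\ge\varphi^w_a(z)+1\ \text{ for all } z\in S,\ a\ne\ell(z)\}.\tag{2.2}$$
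Here $S$ consists of the inputs of the completed epochs, and lexmin is the lexicographic minimum. The system is feasible, since large multiples of points of $P$ satisfy it.

### 2.3 Sparsity regret bounds

Call $z$ *$\gamma$-safe* for $\mathbf c$ if $|z|_2\le1/\gamma$ and the ball of radius $\gamma$ around $z$ lies in one closed Voronoi cell of $\mathbf c$.

**Lemma 1.** *The labeler of Section 2.2 has the following properties.*

*(a) Let $\gamma\in(0,1/2]$. On every sequence, it $(Cmk\log(mk/\gamma),\,n)$-tracks every codebook with $k$ centers, where $n$ is the number of rounds whose input is not $\gamma$-safe.*

*Now let $z_1,\dots,z_T$ be exchangeable, and let $J$ be an integer with $2^J\ge16T$. With probability at least $1-2^{-J}$ over the inputs, for all $k$ and all codebooks with $k$ centers:*

*(b) it $(CmkJ\log J,\ CmkJ)$-tracks the codebook;*

*(c) it $(CmkJ\log 2k,\ 0)$-tracks the codebook.*

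Part (b) is the main contribution. Part (c) is the consequence of [18] mentioned in the introduction.

**Theorem 2.** *Suppose that $(x_{t,j})_{t\le T}$ is exchangeable for each $j$. Let $\delta\in(0,1)$ and $L=\log(16dT/\delta)$. With probability at least $1-\delta$, the forecaster (2.1) satisfies, simultaneously for all outputs and all codebooks,*
$$R_T(\vec{\mathbf c})\le CM^2\sum_{j=1}^d m_jk_j\,L\,\min\{\log L,\ \log 2k_j\}.$$
*For an arbitrary block rule, the bound holds with $\log 2k_j$ in place of the minimum.*

*Proof.* Apply Lemma 1(b) and (c) with $J=\lceil\log_2(16dT/\delta)\rceil$, take a union bound over the modes, and use Proposition 1. ∎

The theorem covers any deterministic matrix revealed in uniformly random order, and i.i.d. inputs from any law. The modes may be dependent, the inputs may lie on cell boundaries, and the outputs may be chosen after seeing the whole input sequence. The forecaster does not know $T$, $\delta$ or the $k_j$.

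For the same forecaster, Lemma 1(a) and Proposition 1 give a bound valid in every order.

**Theorem 3.** *For every deterministic sequence, every $T$ and every $\vec{\mathbf c}$,*
$$R_T(\vec{\mathbf c})\le CM^2\sum_{j=1}^d\ \inf_{0<\gamma\le1/2}\Big\{m_jk_j\log\frac{m_jk_j}{\gamma}+n_j(\gamma)\Big\},$$
*where $n_j(\gamma)$ counts the rounds at which $x_{t,j}$ is not $\gamma$-safe for $\mathbf c_j$. For an arbitrary block rule, the bound holds with the infimum restricted to $n_j(\gamma)=0$.*

For bounded inputs with the margin $1/\sqrt{\log T}$ used in [15], this replaces $\log T$ in Theorem 1 by $\log(m_jk_j)+\log\log T$. For a fixed margin, the bound does not depend on $T$.

## 3 Minimax regret

The lower bound in [15] concerns two clusters. Embedding many copies of the classical threshold problem [10, 14] gives bounds in all the parameters.

**Theorem 4.** *Fix $m_j\ge1$ and $k_j\ge2$. Put $s=\sum_jm_j\lfloor k_j/2\rfloor$ and $K=\sum_jk_j$. For every forecaster, the following hold with codebooks of these sizes.*

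*(i) There are i.i.d. pairs $(x_t,y_t)$ and a codebook such that*
$$\mathbb E R_T(\vec{\mathbf c})\ge M^2\Big(\frac s3\log\Big(1+\frac T{2s}\Big)-\frac K4\Big).$$

*(ii) For each integer $b\ge1$, there are a deterministic sequence and a codebook such that every $x_{t,j}$ is $2^{-b}/(6m_jk_j)$-safe and*
$$R_T(\vec{\mathbf c})\ge M^2(\min\{T,sb\}-K)/4.$$

Note that $K\le\sum_jm_jk_j\le3s$. Combine (i) with Theorem 2 at $\delta=1/T$. For $T\ge200s^2$, the minimax expected regret for exchangeable inputs lies between absolute constant multiples of
$$M^2\sum_jm_jk_j\log T\qquad\text{and}\qquad M^2\sum_jm_jk_j\log T\log\log T.$$

Part (ii) shows that Theorem 3 has the optimal order when $2^b\ge\max\{64,\max_jm_jk_j\}$ and $T\ge sb$. Taking $b=T$ gives linear regret, already for two centers on a line.

## 4 Conclusion

In random order, the sparsity rate $\sum_jm_jk_j\log T$ holds for every matrix up to a doubly logarithmic factor. In an arbitrary order, the logarithm of the inverse margin takes the place of $\log T$. We do not know whether the factor $\log\log T$ can be removed, or whether this improvement extends to the majority vote. The results concern regret only: the forecaster is not computationally efficient.

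## 5 Proofs

We repeatedly use the following standard count, which was applied to Voronoi partitions in [13]:
$$n\text{ linear forms on }\mathbb R^N\text{ have at most }\sum_{i\le N}2^i\tbinom ni\le(2n+1)^N\text{ sign vectors in }\{-,0,+\}^n.\tag{5.1}$$

### 5.1 Proof of Proposition 1

For $y\in[0,M]$, the map $g\mapsto e^{-\lambda(y-g)^2}$ is concave on $[0,M]$. Jensen's inequality and telescoping (see [3]) give
$$\sum_t(y_t-\hat y_t)^2\le-\frac1\lambda\log\mathbb E_\pi\exp\Big(-\lambda\sum_t(y_t-g_\omega(t))^2\Big).$$
Restrict the expectation to the event that all the labelers track their codebooks. It has probability at least $e^{-\sum_j\Lambda_j}$. On this event, the blocks of $\omega$ are obtained from those of $\vec{\mathbf c}$ by moving at most $\sum_j\Delta_j$ rounds. By Lemma 2, each move changes the cumulative loss by at most $10M^2$. If no round is moved, the predictions coincide for every block rule. ∎

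### 5.2 Proof of Lemma 1(a)

Take $Q=\lceil5m/\gamma^3\rceil$ and $w_a=(2c_a,-|c_a|_2^2)$. Let $z$ be $\gamma$-safe in cell $a$, and let $b\neq a$. Write $u=(w_a-w_b)/|w_a-w_b|_\infty=(u',u_{m+1})$. Safety gives $\langle u,(z,1)\rangle\ge\gamma|u'|_2$.

If $|u'|_2\ge\gamma/2$, this is at least $\gamma^2/2$. Otherwise $|u_{m+1}|=1$ and $|\langle u',z\rangle|\le1/2$, so the nonnegative number $\langle u,(z,1)\rangle$ is at least $1/2$. Replacing $u$ by $\tau_{ab}/Q$ changes it by at most $(\sqrt m/\gamma+1)/Q<\gamma^2/2$, and likewise for $-u$ and $\tau_{ba}/Q$. The table of $w$ therefore labels $z$ by $a$.

This table is determined by the signs of the linear forms
$$Q(w_a-w_b)_i-q(w_a-w_b)_{i'},\qquad q\in\{-Q,\dots,Q\},\quad i,i'\le m+1.$$
Indeed, the cases $q=0,\pm Q$ identify a coordinate of largest absolute value and its sign, and the other values of $q$ then give the roundings. By (5.1), there are at most $(2k^2(m+1)^2(2Q+1)+1)^N$ tables. The grid labeler with parameters $k,Q$ is chosen with probability $1/(3k(k+1)Q(Q+1))$. Taking logarithms proves the claim. ∎

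### 5.3 Proof of Lemma 1(b)

By exchangeability, we may treat the inputs as $T$ fixed items, possibly with equal values, presented in uniformly random order. Delete the centers that are never selected, so that $k\le T$. Note that $J\ge4$.

Truncate the last epoch at $T$, and let $S_i$ be the set of items in the epochs up to $i$. We also write $I_i$ for the items of epoch $i$. There are at most $J$ epochs, and $|\Gamma|\le J$. For $i\ge1$ we have $|I_i|\le|S_i|/2$. Hence, for every fixed $X\subseteq S_i$,
$$\mathbb P(X\subseteq I_i\mid S_i,S_{i+1},\dots)\le2^{-|X|}.\tag{5.2}$$

For $A\subseteq[k]$, the *$A$-pattern* of $w$ is the vector of signs of all comparisons between classes of $A$, on all $T$ items. By (5.1), the number of $A$-patterns is at most
$$(T^3+1)^{|A|(m+1)}\le2^{3J|A|(m+1)}.\tag{5.3}$$

**Step 1: a representative with short lists.** Set $w^*_a=(2c_a,-|c_a|_2^2-a\eta)$. For small $\eta>0$, no comparison vanishes on the items, and the best class is $f_{\mathbf c}(z)$. Add a common vector to all the $w_a^*$, so that $w^*$ has positive coordinates.

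Now renumber the classes uniformly at random. For a given item and a given $r\le k$, the probability that none of its best $\lceil2Jk/r\rceil$ classes belongs to $[r]$ is at most $e^{-2J}$. There are at most $T^2\le4^J$ pairs $(z,r)$. Thus some numbering satisfies
$$|L_r(z)|\le3Jk/r\qquad\text{for all items }z\text{ and all }r\in\Gamma.\tag{5.4}$$
Fix this numbering. From now on, $b_r$, $L_r$, $\ell$ and the batches are those defined by $w^*$.

**Step 2: two uniform estimates.** Say that $w$ *fails* a comparison if it does not give it the same strict sign as $w^*$. Let $E_r(z)$ be the set of $a\ne b_r(z)$ such that $w$ fails $(z;a,b_r(z))$. We claim that, with probability at least $1-2\cdot2^{-2J}$, the following holds for every $k\le T$, every tie-free $w^*$ and every epoch $i$. If $w$ fails no comparison in the batches of the earlier epochs, then
$$\sum_{z\in I_i}\min\{|E_r(z)|,k/r\}\le30JN\qquad\text{for all }r\in\Gamma,\tag{5.5}$$
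$$\#\{z\in I_i: w\text{ fails a comparison of batch 3 at }z\}\le8JN.\tag{5.6}$$
Both statements are trivial for $i=0$.

For (5.5), fix $k,r$ and $i\ge1$. For $A=\{a_1,\dots,a_r\}\subseteq[k]$, with repetitions allowed, consider the set of items
$$X=\{z:E_r(z)\cap A\ne\emptyset\}.$$
It is determined by $A$ and by the $([r]\cup A)$-patterns of $w$ and $w^*$. So there are at most $k^r2^{12Jr(m+1)}$ such sets. By (5.2), the probability that one of them misses $S_{i-1}$ and has at least $15Jr(m+1)$ items in $I_i$ is at most
$$2^{Jr-3Jr(m+1)}\le2^{-5J}.$$
There are at most $2^{3J}$ triples $(k,r,i)$, so the total failure probability is at most $2^{-2J}$.

Outside this event, draw $a_1,\dots,a_r$ independently and uniformly. Then $A$ meets $E_r(z)$ with probability at least $\frac12\min\{1,r|E_r(z)|/k\}$. Averaging the inequality $|X\cap I_i|\le15Jr(m+1)$ gives (5.5).

The set of items at which $w$ fails a comparison of batch 3 is determined by the $[k]$-patterns of $w$ and $w^*$. It has at most $2^{6JN}$ possible values. By (5.2), (5.6) fails for a given $(k,i)$ with probability at most $2^{-2JN}\le2^{-4J}$. A union bound proves the claim.

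**Step 3: every point of $P$ fails few comparisons.** Suppose that all guesses so far are correct. Then no $w\in P$ fails a comparison that has already been guessed.

Consider batch 2 of epoch $i$, and let $w\in P$ and $z\in I_i$. Because of batch 1, $w$ and $w^*$ order the classes of $[r_0]$ identically at $z$. We claim that
$$E_r(z)\subseteq L_h(z)\cup E_h(z)\qquad\text{for }h\le r\text{ in }\Gamma.\tag{5.7}$$
Indeed, let $a\in E_r(z)\setminus L_h(z)$. Under $w^*$, class $a$ loses to $b_h(z)$, and hence to $b_r(z)$. Since $w$ fails the latter comparison,
$$\varphi^w_a(z)\ge\varphi^w_{b_r(z)}(z)\ge\varphi^w_{b_h(z)}(z).$$
Thus $a\in E_h(z)$.

Given $r$ and $z$, let $h$ be the largest element of $\Gamma$ with $h\le r$ and $|E_h(z)|<k/h$. It exists because $|E_1(z)|\le k-1$. If $h=r$, then $|E_r(z)|=\min\{|E_r(z)|,k/r\}$. Otherwise $|E_{2h}(z)|\ge k/(2h)$, and (5.4) and (5.7) give
$$|E_r(z)|\le(3J+1)\frac kh\le8J\min\Big\{|E_{2h}(z)|,\frac k{2h}\Big\}.$$
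In both cases,
$$|E_r(z)|\le8J\sum_{h\in\Gamma}\min\{|E_h(z)|,k/h\}.$$
Sum over $r\in\Gamma$ and $z\in I_i$, and apply (5.5). Every $w\in P$ fails at most $240J^4N$ comparisons of batch 2.

For batch 3, we have $r_0\ge k/(2J)$, so (5.4) gives $|L_{r_0}(z)|\le6J^2$. Each item therefore contributes at most $18J^4$ comparisons. By (5.6), every $w\in P$ fails at most $144J^5N$ of them. Since $J\ge4$, the value $D=144J^5N$ works for both batches.

**Step 4: the probability of guessing correctly.** Let $P^0,\dots,P^n$ be the successive polyhedra when all guesses are correct. Each contains a multiple of $w^*$, so $W(P^n)\ge1$. Also $W(P^0)=2^N$. Let $Z_l=\sum_\sigma W(P^{l-1}_\sigma)$ be the normalizing constant of the $l$-th guess. All guesses are correct with probability
$$\prod_{l=1}^n\frac{W(P^l)}{Z_l}\ \ge\ 2^{-N}\prod_{l=1}^n\frac{W(P^{l-1})}{Z_l}.$$

Batch 1 has at most $T^3/2$ forms, and they span a space of dimension at most $(r_0-1)(m+1)\le N/J$. Lemma 4(a) gives $Z_l/W(P^{l-1})\le2^{4N}$. For batches 2 and 3, Lemma 4(b) gives
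$$Z_l/W(P^{l-1})\le\big(2e(1+288J^5)\big)^{2N}\le J^{22N}.$$
There are at most $J$ epochs, and the polyhedral labeler with parameters $k,J$ is chosen with probability $1/(3k(k+1)J(J+1))$. Hence it is chosen and guesses every batch correctly with probability at least $e^{-CNJ\log J}$.

**Step 5: the number of wrong labels.** Fix $k$ and a labeling $\ell$ of the items that comes from a tie-free $w^*$. For $i\ge1$, let $\mu_i$ count the items of $I_i$ whose constraints in (2.2) are violated by $\hat w(S_{i-1})$. When the guesses are correct, there are at most $1+\sum_i\mu_i$ wrong labels.

Condition on $S_i,S_{i+1},\dots$. Let $\mathcal V=\{\hat w(S):S\subseteq S_i\}$, and let $\nu(v)$ count the items of $S_i$ whose constraints $v$ violates. Each $v\in\mathcal V$ equals $\hat w(B)$ for a set $B\subseteq S_i$ of at most $N$ items. This follows from Helly's theorem, applied within the orthant to the constraint sets of the items and to the convex set of points lexicographically smaller than $v$.

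Lemma 3 with $p=1/4$ gives $\sum_{v\in\mathcal V}(3/4)^{\nu(v)}\le4^N$. The event $\hat w(S_{i-1})=v$ requires all the items violated by $v$ to lie in $I_i$. So (5.2) yields
$$\mathbb E\big[(3/2)^{\mu_i}\mid S_i,S_{i+1},\dots\big]\le\sum_{v\in\mathcal V}2^{-\nu(v)}(3/2)^{\nu(v)}\le4^N.$$
Since $\mu_i$ depends only on $(S_{i-1},S_i)$, successive conditioning gives $\mathbb E(3/2)^{\sum_i\mu_i}\le4^{NJ}$.

There are at most $2^{3JN}$ labelings. By Markov's inequality, the probability that one of them has $\sum_i\mu_i\ge12JN$ is at most $2^{5JN}(2/3)^{12JN}\le2^{-4J}$. After a union bound over $k$, the failure probability is at most $2^{-2J}$.

Part (b) thus holds outside an event of probability at most $3\cdot2^{-2J}$. ∎

### 5.4 Proof of Lemma 1(c)

Use the reductions of Section 5.3 and a tie-free representative $w^*$. Consider an internal node with leaf set $G$, and put $V=|G|(m+1)\ge4$. Its class consists of homogeneous halfspaces in dimension $V$, so it has VC dimension at most $V$.

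Fix the $G$-pattern of $w^*$. When the lower nodes guess correctly, both the input $(z,a,b)$ of the node and its correct answer are fixed functions of the item. Let $q_G$ be the probability that the node then answers correctly at all rounds. Lemma 5 gives $\mathbb E[1/q_G]\le2^{6JV}$.

By (5.3) and Markov's inequality, $q_G\ge2^{-10JV}$ for all patterns, except with probability $2^{-JV}\le2^{-4J}$. There are at most $T^2$ pairs $(k,G)$, so the total failure probability is at most $2^{-2J}$.

All nodes are correct with probability $\prod_Gq_G$, and $\sum_G|G|\le k\lceil\log_2k\rceil$. This labeler and this $k$ are chosen with probability $1/(3k(k+1))$, which proves (c). The failure probabilities in (b) and (c) sum to at most $4\cdot2^{-2J}\le2^{-J}$. ∎

### 5.5 Proof of Theorem 4

Write the points of $\mathbb R^m$ as $(v,\xi)\in\mathbb R^{m-1}\times\mathbb R$. Consider the $m$ segments $\{v\}\times[0,1]$ with $v\in\{0,e_1,\dots,e_{m-1}\}$. For any thresholds $\theta_0,\dots,\theta_{m-1}\in[0,1]$, the hyperplane
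$$\xi=\theta_0+\sum_{i\ge1}(\theta_i-\theta_0)v_i$$
cuts the $i$-th segment at $\theta_i$. It is the bisector of an *upper* and a *lower* center, each at distance $1$ from $(0,\theta_0)$. The point at height $\xi$ on the $i$-th segment is at distance at least $|\xi-\theta_i|/\sqrt m$ from it.

In mode $j$, use $\lfloor k_j/2\rfloor$ copies of this construction, translated by $10e_{m_j},20e_{m_j},\dots$. If $k_j$ is odd, add a center at the origin. The *default input* is the point $(0,-1)$ of the first copy. Every point of a segment, and the default input, is within $3.5$ of its own two centers and at least $6.5$ from all others.

There are $s$ segments in total, with freely chosen thresholds. To query a segment at height $\xi$, use that point in its mode and the default inputs in the other modes, and set $y=M\mathbf 1[\xi>\theta]$. For $\xi\neq\theta$, the output is $M$ exactly when some mode falls in an upper cell, so it is constant on blocks. At most $K$ blocks are visited. The mean rule therefore has total loss at most $KM^2/4$.

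(i) Draw the thresholds independently and uniformly. At each round, query a uniform segment at a uniform height. After $n$ visits to a segment, its threshold is conditionally uniform on a gap of expected length $2/(n+2)$. The conditional variance of the next output, averaged over the height, is $M^2/6$ times the length of this gap.

At round $t$ we have $\mathbb En=(t-1)/s$. By Jensen's inequality, the expected loss of any forecaster is at least
$$\sum_{t=1}^T\frac{M^2}{3(2+(t-1)/s)}\ge\frac{M^2s}3\log\Big(1+\frac T{2s}\Big).$$
Some fixed choice of thresholds attains at least this average.

(ii) Give each segment the threshold with binary expansion $0.\beta_1\dots\beta_b1$, where the bits are independent and fair. Query it successively at the heights $0.\beta_1\dots\beta_{i-1}1$, for $i=1,\dots,b$. The output is $M(1-\beta_i)$, so each query costs at least $M^2/4$ in expectation. After $sb$ queries, repeat the default inputs with output $0$.

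In mode $j$, all inputs have norm at most $5k_j+2$ and are at distance at least $2^{-b-1}/\sqrt{m_j}$ from the cell boundaries. They are therefore safe as claimed. Fixing the bits completes the proof. ∎

## 6 Appendix

### 6.1 Auxiliary lemma for Proposition 1

**Lemma 2.** *Moving one round to another block changes the cumulative loss of the mean rule by at most $10M^2$.*

*Proof.* It suffices to show that inserting one output into a block changes its loss by at most $5M^2$. Let $\rho_i$ be the prediction error at the $i$-th visit to the block. The sum of squared deviations of the outputs from their final mean is $\sum_i(1-1/i)\rho_i^2$. So the loss of the block is this sum plus $\sum_i\rho_i^2/i$.

An insertion changes the first sum by at most $M^2$, and adds to the second a new term of at most $M^2$. A later visit with old index $i$ receives index $i+1$, and its prediction moves by at most $M/i$. Its term changes by at most $3M^2/(i(i+1))$. These changes sum to at most $3M^2$. ∎

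### 6.2 Auxiliary lemmas for the polyhedral labeler

The first lemma is the sampling argument of Clarkson and Shor [6]; see also [8].

**Lemma 3.** *Let $F\subseteq\mathbb R^N$, and let $\mathcal K$ be a finite indexed family of subsets of $\mathbb R^N$. Let $\mathcal V$ be a set of points, each of which is the lexicographic minimum of the intersection of $F$ with at most $N$ members of $\mathcal K$. Let $\nu(v)$ count the members that do not contain $v$. Then, for $p\in(0,1)$,*
$$\sum_{v\in\mathcal V}p^N(1-p)^{\nu(v)}\le1.$$
*The same holds with maxima in place of minima.*

*Proof.* Select each member independently with probability $p$. With probability at least $p^N(1-p)^{\nu(v)}$, the members defining $v$ are selected and none of those missing $v$ is. In that case, $v$ is the minimum of the intersection of $F$ with all selected members. These events are disjoint for different $v$. ∎

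The next lemma is the geometric core of the paper. Its proof reduces to Clarkson's count of local optima in an arrangement [5]. Using vertex counts to control repeated refinements goes back to Chazelle's hierarchical cuttings [4]. In its application above, the nested subsets of centers are in the spirit of the Delaunay hierarchy [7], and Step 2 is an $\varepsilon$-net argument [11].

**Lemma 4.** *Let $P$, $U$ and $\varepsilon$ be as in Section 2.2, and put $Z=\sum_\sigma W(P_\sigma)$.*

*(a) If $U$ spans a space of dimension $\rho$, then $Z\le2^N(2|U|+1)^\rho\,W(P)$.*

*(b) Suppose there are signs $\sigma^*$ and an integer $D\ge1$ such that every $w\in P$ has $\sigma_u^*u(w)\le0$ for at most $D$ members $u$ of $U$. Then*
$$Z\le\big(2e(1+2D/N)\big)^{2N}W(P).$$

*Proof.* Call the hyperplanes $\{u=\pm\varepsilon_u\}$ *new*. A *corner* is a point of $P$ that lies on $N$ hyperplanes, each either a wall or new. By (G), no point lies on more than $N$ of them. A corner is determined by the pair $(B,A)$ of walls and new hyperplanes through it. Let $n$ be the number of corners.

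Since $P_\sigma$ lies in the orthant, each of its nonempty faces contains a vertex. This vertex is a corner, and it determines $\sigma$. Every set counted by $W(P_\sigma)$ is a subset of the $N$ hyperplanes through such a vertex. Hence
$$Z\le2^Nn.\tag{6.1}$$

(a) There are at most $W(P)$ choices of $B$. By (G) we have $|A|\le\rho$, so there are at most $(2|U|+1)^\rho$ choices of $A$.

(b) Write each new hyperplane as $H=\{\sigma_u^*u=\alpha\}$ with $\alpha=\pm\varepsilon_u$. Put
$$H^-=\{\sigma_u^*u\le\alpha\},\qquad H^+=\{\sigma_u^*u\ge\alpha\}.$$
By (S) and the hypothesis, each point of $P$ belongs to at most $2D$ of the halfspaces $H^-$.

To a corner $(B,A)$, associate the point
$$v=\operatorname{lexmin}\Big(P\cap\bigcap_{H\in B}H\cap\bigcap_{H\in A}H^-\Big).$$
It exists, because this polyhedron contains the corner and lies in the orthant. Let $B_0\supseteq B$ be the set of all walls through $v$. Let $F$ be their intersection, with $F=\mathbb R^N$ if there are none. Let $A_0$ be the set of members of $A$ through $v$.

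The point $v$ is also the lexicographic minimum of the cone $F\cap\bigcap_{H\in A_0}H^-$. Otherwise, a short step from $v$ towards a smaller point of this cone would respect all the remaining constraints, which are strict at $v$. Reflecting the cone through $v$, we obtain
$$v=\operatorname{lexmax}\Big(F\cap\bigcap_{H\in A_0}H^+\Big).\tag{6.2}$$

We now count the corners by choosing $B_0$, $v$, $B$ and $A$ in turn. Put $\kappa=(e(1+2D/N))^N$.

- There are at most $W(P)$ choices of $B_0$.
- Given $B_0$, each possible $v$ satisfies (6.2) with $|A_0|\le N$, and lies outside at most $2D$ of the halfspaces $H^+$. Lemma 3 with $p=N/(N+2D)$ leaves at most $p^{-N}(1-p)^{-2D}\le\kappa$ choices of $v$.
- There are at most $2^N$ choices of $B\subseteq B_0$.
- The set $A$ has at most $N$ elements, all among the at most $2D$ hyperplanes with $v\in H^-$. This leaves at most $\binom{2D+N}N\le\kappa$ choices.

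Thus $n\le2^N\kappa^2W(P)$, and (6.1) completes the proof. ∎

### 6.3 Auxiliary lemma for the knockout labeler

The following is a form of the polynomial cover theorem of Wu and Szpankowski [18]. We include a proof for completeness and claim no novelty for it.

**Lemma 5.** *Let $\mathcal F$ be a nonempty binary class of VC dimension at most $V$. There is a randomized sequential guesser with the following property. Fix $f\in\mathcal F$ and $T$ items. Let $q$ be the probability that it guesses all the values of $f$ correctly in a given order. Then $\mathbb E[1/q]\le(T+1)^{6V}$ over a uniformly random order.*

*Proof.* Let $S$ be a set of items and $\beta\in\{0,1\}^S$. Let $\mathcal C(S,\beta)$ consist of the sets $A\subseteq S$ such that every vector agreeing with $\beta$ outside $A$ is realized by $\mathcal F$. Such sets are shattered, so $|A|\le V$. Put $\psi(S,\beta)=|\mathcal C(S,\beta)|$, which is positive exactly when $\beta$ is realized. When a new item arrives, the guesser chooses between the two extensions of its earlier guesses with probabilities proportional to $\psi$.

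Let $\beta=f|_S$ and $z\in S$, and let $\beta^z$ be $\beta$ flipped at $z$. Let $\mathcal C_0$ and $\mathcal C_1$ consist of the members of $\mathcal C(S,\beta)$ and $\mathcal C(S,\beta^z)$ that avoid $z$. Put $l_z=|\mathcal C_0\cap\mathcal C_1|$. Each of $\mathcal C(S,\beta)$ and $\mathcal C(S,\beta^z)$ has exactly $l_z$ members containing $z$. Also $\mathcal C_0\cup\mathcal C_1\subseteq\mathcal C(S\setminus z,\beta)$. Therefore
$$\psi(S,\beta)+\psi(S,\beta^z)\le\psi(S\setminus z,\beta)+3l_z,\qquad\psi(S\setminus z,\beta)\ge\tfrac12\psi(S,\beta).$$
Moreover $\sum_zl_z\le V\psi(S,\beta)$. So the ratio
$$\frac{\psi(S,\beta)+\psi(S,\beta^z)}{\psi(S\setminus z,\beta)}$$
has average at most $1+6V/|S|$ over $z\in S$.

Along the correct guesses, $\psi$ starts at $1$ and ends at a value of at least $1$. By telescoping, $1/q$ is at most the product of these ratios along the order. Conditioning on the last item and inducting on $T$ gives
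$$\mathbb E[1/q]\le\prod_{t\le T}(1+6V/t)\le(T+1)^{6V}.\qquad∎$$

## References

[1] S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

[2] A. Block and M. Simchowitz. Efficient and near-optimal smoothed online learning for generalized linear functions. *NeurIPS*, 2022.

[3] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[4] B. Chazelle. Cutting hyperplanes for divide-and-conquer. *Discrete Comput. Geom.*, 9, 1993.

[5] K. L. Clarkson. A bound on local minima of arrangements that implies the upper bound theorem. *Discrete Comput. Geom.*, 10, 1993.

[6] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4, 1989.

[7] O. Devillers. The Delaunay hierarchy. *Int. J. Found. Comput. Sci.*, 13, 2002.

[8] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 25, 2001.

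[9] G. Guruganesh, A. Liu, J. Schneider and J. Wang. Margin-independent online multiclass learning via convex geometry. *NeurIPS*, 2021.

[10] D. Haussler, N. Littlestone and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115, 1994.

[11] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 2, 1987.

[12] M. Herbster, S. Pasteris and L. Tse. Online matrix completion with side information. *NeurIPS*, 2020.

[13] M. Inaba, N. Katoh and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *SoCG*, 1994.

[14] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[15] S. Loustau. Online bi-clustering with sparsity priors. Preprint, Université d'Angers.

[16] Y. Seldin and N. Tishby. PAC-Bayesian analysis of co-clustering and beyond. *J. Mach. Learn. Res.*, 11, 2010.

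[17] C. Wu, M. Heidari, A. Grama and W. Szpankowski. Expected worst case regret via stochastic sequential covering. *Trans. Mach. Learn. Res.*, 2023.

[18] C. Wu and W. Szpankowski. Tight stochastic sequential covers for general VC classes with unknown i.i.d. features. arXiv:2611.00788, 2026.
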